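# Exact Convergence Conditions and Rates for Distributed Krasnosel'skiĭ–Mann Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents seeks a fixed point of the average of their private nonexpansive operators on a real Hilbert space. Li and Xie proved that the distributed Krasnosel'skiĭ–Mann (D-KM) iteration converges weakly, assuming bounded displacements, uniformly jointly connected graphs, and a strengthened form of square summability of the stepsizes. This paper replaces these hypotheses by a necessary and sufficient condition, valid for all stepsizes and all doubly stochastic weights with uniformly positive diagonal. For nonincreasing stepsizes and noncomplete graphs, the condition says that the total stepsizes of successive connectivity epochs are cube summable but not summable. On uniformly connected networks, the worst-case last-iterate residual can be made $\Theta(k^{-1/3}\ln^\beta k)$ for every $\beta>1/6$. No stepsizes improve the exponent $1/3$, and no cube summable stepsizes reach $\beta=1/6$. Finally, the block-coordinate iteration is shown to converge without a global coordinator, again under an exact condition. This settles a problem left open by Li and Xie.

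**Keywords:** Distributed algorithms; nonexpansive operators; fixed point; infinite flow; last-iterate rate; block-coordinate methods.

## 1 Introduction

Many problems in optimization, games and numerical analysis reduce to finding a fixed point of a nonexpansive operator. The standard method is the Krasnosel'skiĭ–Mann (KM) iteration [2], whose exact and inexact forms have well-studied rates [3,4]. When the operator is spread over a network, each agent can evaluate only its own part and must communicate with its neighbors.

Distributed methods were first developed for operators with a common fixed point [5,6]. Li and Xie [1] dropped this requirement and introduced the D-KM iteration for the average of the local operators. Their main theorem gives weak convergence under three hypotheses:

- the displacements $F_i(x)-x$ are bounded on the whole space;
- the graphs are $Q$-strongly connected, with doubly stochastic weights whose diagonal and nonzero entries are bounded below;
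- the stepsizes are nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k\alpha_{\lfloor k/2\rfloor}<\infty$.

They also analyzed a block-coordinate version (D-BKM), in which a coordinator chooses one block for all agents. They left open the convergence speed and the removal of the coordinator.

Later work has mostly changed the algorithm and fixed the graph. Methods with auxiliary variables converge linearly under linear regularity [7] or local contractivity [8], and accelerated primal-dual methods are available on undirected graphs [9]. Compression and bounded communication gaps are treated in [10] for conservative operators with bounded displacement.

For optimization problems, bounded gradients were dispensed with in [11,12], and square summability of the stepsizes in [13]. These results give sufficient conditions. They do not determine which networks and stepsizes make the D-KM iterates converge.

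The contributions of this paper are as follows.

1. A necessary and sufficient condition is found for the D-KM iteration to converge for all operators (Theorem 1), and it is expressed through the graphs (Theorem 2). Bounded displacement, uniform connectivity, a lower bound on link weights, and monotone or square summable stepsizes are all unnecessary.
2. The exact order of the worst-case last-iterate residual is obtained for a wide class of stepsizes, with no regularity assumption. Lower bounds are proved for all stepsizes (Theorem 3).
3. The D-BKM iteration is shown to converge when the agents choose their own blocks, and the exact condition for this is identified (Theorem 4).

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 give applications and examples, and Section 6 concludes. The proofs are in Section 7.

## 2 Preliminaries and problem formulation

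### 2.1 Preliminaries

*Notations:* Let $\mathcal H$ be a real Hilbert space, $N\ge2$, and $[N]=\{1,\dots,N\}$. The product $\mathcal H^N$ carries the inner product $\frac1N\sum_i\langle x_i,x_i'\rangle$. For $x\in\mathcal H^N$ and $y\in\mathcal H$, write $\bar x=\frac1N\sum_ix_i$ and $\mathbf 1y=(y,\dots,y)$.

An $N\times N$ matrix $M$ acts on $\mathcal H^N$ by $(Mx)_i=\sum_jm_{ij}x_j$. Then $\|Mx\|\le\|M\|\|x\|$, where $\|M\|$ is the spectral norm. Put $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$, so that $\Pi x=x-\mathbf 1\bar x$. A doubly stochastic matrix has norm one and commutes with $\Pi$. The projection onto a nonempty closed convex set $C$ is $P_C$.

The following known facts are used.

- **(F1)** If $T$ is nonexpansive, $y_k\rightharpoonup y$ and $y_k-T(y_k)\to0$, then $y\in Fix(T)$ [2, Corollary 4.28].
- **(F2)** If $\|y_k-y\|$ converges for every $y$ in a nonempty set $C$, and all weak sequential cluster points of $(y_k)$ lie in $C$, then $y_k$ converges weakly to a point of $C$ [2, Lemma 2.47].
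- **(F3)** If $f$ is convex with $2$-Lipschitz gradient, then $Id-\nabla f$ is nonexpansive. Every $P_C$ is the $1$-Lipschitz gradient of a convex function [2].
- **(F4)** If $Z_k,c_k\ge0$ are adapted to $(\mathcal F_k)$, $\sum c_k<\infty$ almost surely (a.s.), and $\mathbb E(Z_{k+1}|\mathcal F_k)\le Z_k+c_k$, then $Z_k$ converges a.s. to a finite limit [14].

### 2.2 Problem formulation

Agent $i$ knows a nonexpansive operator $F_i:\mathcal H\to\mathcal H$. The problem is to
$$\text{find } x\in Fix(F),\qquad F=\frac1N\sum_{i=1}^NF_i.\tag{1}$$
An *instance* consists of $\mathcal H$, such operators with $Fix(F)\ne\emptyset$, and initial points $x_{i,0}$. In a *planar gradient instance*, $\mathcal H=\mathbb R^2$ and $F_i=Id-\nabla f_i$, where each $f_i$ is convex with a bounded, $2$-Lipschitz gradient. An iteration *converges on an instance* if the iterates of all agents converge weakly to the same point of $Fix(F)$.

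Put $G_i=Id-F_i$, $G=Id-F$ and $\mathbf G(x)=(G_i(x_i))_{i\in[N]}$. These maps are $2$-Lipschitz. Expanding the nonexpansiveness inequality gives
$$2\langle\mathbf G(x)-\mathbf G(x'),x-x'\rangle\ge\|\mathbf G(x)-\mathbf G(x')\|^2.\tag{2}$$

At time $k$ the agents use a weight matrix $A_k=(a_{ij,k})$ and a stepsize $\alpha_k$. Write $\tau_k=\sum_{j<k}\alpha_j$.

**Assumption 1.** Each $A_k$ is doubly stochastic, $a_{ii,k}\ge\underline a>0$ for all $i$ and $k$, and $\alpha_k\in(0,1]$.

No connectivity is assumed. A *cut* is a nonempty proper subset $S\subset[N]$, and its flow at time $k$ is
$$\varphi_k(S)=\sum_{i\in S,\,j\notin S}a_{ij,k}=\varphi_k([N]\setminus S).$$
Following Touri and Nedić [15], the network has *infinite flow* if $\sum_k\varphi_k(S)=\infty$ for every cut.

In that case, set $t_0=0$ and let $t_{n+1}$ be the least $t$ such that $\sum_{k=t_n}^{t-1}\varphi_k(S)\ge1$ for every cut. The $n$th *epoch* and its total stepsize are
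$$\mathcal T_n=\{t_n,\dots,t_{n+1}-1\},\qquad s_n=\sum_{k\in\mathcal T_n}\alpha_k.$$
The network has *bounded epochs* if it has infinite flow and $\sup_n|\mathcal T_n|<\infty$. The networks of [1] have this property, with $|\mathcal T_n|\le Q\lceil1/\underline a\rceil+1$.

## 3 Main results

### 3.1 The D-KM iteration

The D-KM iteration of [1] is
$$\hat x_{i,k}=\sum_{j=1}^Na_{ij,k}x_{j,k},\qquad x_{i,k+1}=\hat x_{i,k}+\alpha_k\big(F_i(\hat x_{i,k})-\hat x_{i,k}\big).\tag{3}$$
Its convergence is governed by the matrices
$$W_0=0,\qquad W_{k+1}=A_kW_k+\alpha_k\Pi,\tag{4}$$
which do not involve the operators. They satisfy $W_k=\Pi W_k=W_k\Pi$. If $v\in\mathbb R^N$ and $\bar v=0$, then $W_kv$ is the trajectory of (3) from the origin for the translations $F_i(x)=x+v_i$.

**Theorem 1.** Under Assumption 1, the following are equivalent.

(i) The D-KM iteration converges on every instance.

(ii) It converges on every planar gradient instance.

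(iii) The weights and stepsizes satisfy
$$\text{(C1)}\ \sum_k\alpha_k=\infty,\qquad\text{(C2)}\ W_k\to0,\qquad\text{(C3)}\ \sum_k\alpha_k\|A_kW_k\|^2<\infty.$$

In this case, also $\|x_{i,k}-\bar x_k\|\to0$ and $\|F(x_{i,k})-x_{i,k}\|\to0$.

If (C1) and (C2) hold but (C3) fails, then:

(a) there is a planar gradient instance in which all agents start at the same fixed point and the iterates are unbounded;

(b) there is a planar gradient instance in which $Fix(F)$ is a compact segment and the iteration does not converge.

**Proof.** See Section 7.1. ∎

The next result expresses the criterion through the graphs.

**Theorem 2.** Under Assumption 1, conditions (C1)–(C3) hold if
$$\text{the network has infinite flow},\qquad\sum_ns_n=\infty,\qquad\sum_ns_n^3<\infty.\tag{5}$$
Conversely, (C1)–(C3) imply (5) in each of the following cases:

- the stepsizes are nonincreasing and every $A_k$ has a zero entry;
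- $\sum_k\alpha_k^3<\infty$.

With bounded epochs, (5) is equivalent to $\sum\alpha_k=\infty$ and $\sum\alpha_k^3<\infty$. In general, stepsizes satisfying (C1)–(C3) exist if and only if the network has infinite flow.

**Proof.** See Section 7.2. ∎

**Remark 1.** The hypotheses of [1] give bounded epochs and $\sum\alpha_k^2<\infty$, so its Theorem 1 is a special case. On the networks of [1], the admissible range for $\alpha_k=(k+1)^{-q}$ grows from $1/2<q\le1$ to $1/3<q\le1$. This range is exact when no graph is complete. Planar gradient instances have bounded displacements, so restoring that hypothesis would admit no further network or stepsize.

**Remark 2.** The sufficiency proof measures the distance to a moving point near the solution. This device is modeled on the shifted limit points used for random reshuffling in [16]. Third-order error terms also occur in [12,16,17]. The new content is the exact criterion, in particular its necessity for each individual network and stepsize sequence.

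To measure speed, let $\mathcal I$ be the class of instances for which some $x^*\in Fix(F)$ satisfies $\|x_{i,0}-x^*\|\le1$ and $\|F_i(x^*)-x^*\|\le1$ for all $i$. Every instance belongs to $\mathcal I$ after rescaling. For given weights and stepsizes, define
$$E_k=\sup_{\mathcal I}\ \max_{i\in[N]}\|F(x_{i,k})-x_{i,k}\|.$$

**Theorem 3.** Let Assumption 1 hold.

(i) Suppose that the epochs are bounded, $\sum\alpha_k=\infty$, $\sum\alpha_k^3<\infty$ and $\alpha_k=O((k\ln k)^{-1/3})$. Then $E_k=\Theta(\tau_k^{-1/2})$. In particular, for $\beta>1/6$, the stepsizes $\alpha_k=(k+3)^{-1/3}\ln^{-2\beta}(k+3)$ give
$$E_k=\Theta(k^{-1/3}\ln^\beta k).$$

(ii) For all weights and stepsizes,
$$E_k\ge\tfrac12(1+\tau_k)^{-1/2},\qquad E_k+E_{k+1}\ge\alpha_k.\tag{6}$$
Consequently:

- $E_k$ is never $o(k^{-1/3})$;
- if $\sum\alpha_k^3<\infty$, then $E_k$ is not $O(k^{-1/3}\ln^{1/6}k)$;
- if $\sum\alpha_k^2<\infty$, then $k^{1/4}E_k\to\infty$.

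**Proof.** See Section 7.3. ∎

**Remark 3.** The order $\tau_k^{-1/2}$ is that of the centralized KM iteration with the same stepsizes. Every stepsize sequence allowed in [1] has a worst-case rate slower than $k^{-1/4}$. The same limit applies to analyses that treat (3) as an inexact KM iteration [3,4] with errors $O(\alpha_k)$, since these need $\sum\alpha_k^2<\infty$.

For smooth convex minimization, [12] has a related $k^{-2/3}$ term in a bound on averaged objective values, with a stepsize tuned to the horizon. Theorem 3 needs no objective function and bounds every iterate. Its lower bounds concern iteration (3) only; methods with auxiliary variables can be faster on fixed graphs [7,9].

### 3.2 The D-BKM iteration

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_m$ be separable, with $m\ge2$ nonzero blocks. A subscript $l$ denotes the $l$th block. Each agent now has its own random activations:
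$$x_{il,k+1}=\hat x_{il,k}+\alpha_kb_{il,k}\big(F_{il}(\hat x_{i,k})-\hat x_{il,k}\big).\tag{7}$$

**Assumption 2.** The arrays $b_k=(b_{il,k})_{i,l}$ are independent and identically distributed in $k$. Their entries are nonnegative and bounded, and $\mathbb E\,b_{il,k}=p_l>0$ for all $i,l$.

Entries of one array may depend on each other arbitrarily. The activations are called *uncoordinated* if $\mathbb P(b_{il,0}\ne b_{jl,0})>0$ for some $i,j,l$. Initial points are taken to be deterministic. Random ones independent of $(b_k)$ are covered by conditioning.

**Theorem 4.** Let Assumptions 1 and 2 hold. If (5) holds and $\sum\alpha_k^2<\infty$, then (7) converges a.s. on every instance in $\mathcal H$. For uncoordinated activations, these conditions are also necessary.

**Proof.** See Section 7.4. ∎

**Remark 4.** The case $b_{il,k}=b_{l,k}$ contains Theorem 2 of [1]. Independent choices by the agents settle the problem in Remark 3 of [1], under weaker hypotheses than those used there with a coordinator.

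The agents need not share a sampling distribution. If agent $i$ selects block $l$ with probability $p_{il}>0$, it can set $b_{il,k}=1/p_{il}$ upon selection and $b_{il,k}=0$ otherwise. Independent selection was treated in [6] when the local operators have a common fixed point.

## 4 Applications

### 4.1 Distributed gradient descent algorithm

Let each $f_i$ be convex with $L$-Lipschitz gradient, and let $\sum_if_i$ have a minimizer. With $F_i=Id-\theta\nabla f_i$ and $0<\theta\le2/L$, iteration (3) becomes
$$x_{i,k+1}=\hat x_{i,k}-\theta\alpha_k\nabla f_i(\hat x_{i,k}).$$
Under (C1)–(C3) it converges weakly to a minimizer, with no bound on the gradients. Theorem 3 bounds the gradient of $\sum_if_i$ at each agent's last iterate. By Theorem 1(b), vanishing nonsummable stepsizes alone do not guarantee convergence to a single minimizer, even when the set of minimizers is compact.

### 4.2 A distributed shortest distance problem

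With $F_i=P_{X_i}$, problem (1) is the minimization of $\sum_i\operatorname{dist}^2(x,X_i)$. All the convergence results apply to closed convex sets whenever a minimizer exists. The compactness of the sets and the uniform block probabilities required in [1] are not needed.

### 4.3 Solving linear algebraic equations

Let $R_i$ be symmetric positive semidefinite matrices, and suppose that $\sum_iR_ix=\sum_ir_i$ is solvable. The maps $F_i(x)=x-\theta(R_ix-r_i)$ are nonexpansive if $\theta>0$ and $\theta\max_i\|R_i\|\le2$. Their displacements are generally unbounded, but the results apply directly, including the one for block-coordinate updates.

## 5 Examples

Let $A$ be doubly stochastic with positive diagonal, and let its graph be strongly connected but not complete. The following ranges are computed from Theorems 1 and 2.

*Growing gaps.* Let $A_k=A$ at the times $\lceil j^\gamma\rceil$, where $j\ge1$ and $\gamma\ge1$, and let $A_k=I$ otherwise. For $\alpha_k=(k+1)^{-q}$ with $q\ge0$, one has $s_n=\Theta(n^{\gamma-1-\gamma q})$. Hence D-KM converges on every instance exactly when
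$$1-\frac2{3\gamma}<q\le1.$$

*Exponential gaps.* Let $A_k=A$ only at the times $2^j$. The stepsizes $1/((k+3)\ln(k+3))$ give $s_n=\Theta(1/n)$ and guarantee convergence. The stepsizes $1/(k+1)$ do not.

*Exact averaging.* If $A_k=\frac1N\mathbf 1\mathbf 1^\top$, then $A_kW_k=0$ and $W_{k+1}=\alpha_k\Pi$. The criterion reduces to $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Thus the converse in Theorem 2 does need an extra hypothesis.

## 6 Conclusion

For doubly stochastic weights with uniformly positive diagonal, convergence of the D-KM iteration has been characterized exactly, as has convergence of its uncoordinated block-coordinate version. With bounded epochs, the best last-iterate rate for cube summable stepsizes has been determined, including the critical power of the logarithm. Unbalanced weights and sharp rates for the block-coordinate iteration are not treated here.

## 7 Appendix

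### 7.1 Proof of Theorem 1

Five lemmas are needed. The first adapts the sorting argument of [18] and the flow estimates of [15].

**Lemma 1.** Under infinite flow, $\|A_{t_{n+1}-1}\cdots A_{t_n}\Pi\|\le\rho:=\big(1-\underline a/(16N^4)\big)^{1/2}$ for all $n$.

**Proof.** Let $|\cdot|$ be the Euclidean norm. Take a nonzero $v_{t_n}\in\mathbb R^N$ with zero mean, scaled so that its largest and smallest entries differ by $1$. Then $|v_{t_n}|^2\le N$. Put $v_{k+1}=A_kv_k$. The entries of each $v_k$ differ by at most $1$.

Sorting the entries of $v_{t_n}$ gives a cut $S$ for which the gap
$$\gamma_k=\min_{i\in S}v_{i,k}-\max_{j\notin S}v_{j,k}$$
satisfies $\gamma_{t_n}\ge1/N$. In one step, the minimum falls by at most $\varphi_k(S)$ and the maximum rises by at most $\varphi_k(S)$.

Let $k^*\in\mathcal T_n$ be the first index with $\sum_{k=t_n}^{k^*}\varphi_k(S)\ge1/(4N)$. Then $\gamma_k\ge1/(2N)$ for $t_n\le k\le k^*$. For these $k$,
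$$|v_k|^2-|v_{k+1}|^2=\frac12\sum_{i,j,l}a_{ij,k}a_{il,k}(v_{j,k}-v_{l,k})^2\ge\underline a\sum_{i,j}a_{ij,k}(v_{i,k}-v_{j,k})^2\ge\frac{\underline a\,\varphi_k(S)}{4N^2}.$$
The norm never increases, so the decrease of $|v_k|^2$ over the epoch is at least $\underline a/(16N^3)\ge(1-\rho^2)|v_{t_n}|^2$. ∎

**Lemma 2.** Assume infinite flow, and let $w_{k+1}=A_kw_k+\alpha_kh_k$ in $\mathcal H^N$. With $H_n=\sum_{k\in\mathcal T_n}\alpha_k\|h_k\|$,
$$\max_{t_n\le k\le t_{n+1}}\|\Pi w_k\|\le\rho^n\|\Pi w_0\|+H_n+\sum_{j<n}\rho^{n-1-j}H_j.\tag{8}$$
If $(s_n)$ is bounded and $\sum\alpha_k\|h_k\|^2<\infty$, then $\Pi w_k\to0$ and $\sum\alpha_k\|\Pi w_k\|^2<\infty$.

**Proof.** Lemma 1 gives $\|\Pi w_{t_{n+1}}\|\le\rho\|\Pi w_{t_n}\|+H_n$. The maximum in (8) is at most $\|\Pi w_{t_n}\|+H_n$, so (8) follows.

Under the further hypotheses, $(H_n)\in\ell^2$, because $H_n^2\le s_n\sum_{k\in\mathcal T_n}\alpha_k\|h_k\|^2$. By Young's convolution inequality, the right side of (8) is in $\ell^2$. Both conclusions follow, the second because $(s_n)$ is bounded. ∎

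**Lemma 3.** Under infinite flow, $M_n:=\max_{t_n\le k\le t_{n+1}}\|W_k\|$ satisfies
$$\frac{s_n}{9N}\le M_n\le s_n+\sum_{j<n}\rho^{n-1-j}s_j.\tag{9}$$
Moreover, (C1) and (C2) imply infinite flow and $s_n\to0$.

**Proof.** The upper bound is (8) applied to $w_k=W_kv$ with $\|v\|\le1$.

Let $\chi$ be the indicator vector of a cut $S$. Then $\chi^\top\Pi\chi\ge1/2$, and $(A_k^\top-I)\chi$ has $\ell^1$ norm $2\varphi_k(S)$. Hence (4) gives
$$\tfrac12\alpha_k\le\chi^\top(W_{k+1}-W_k)\chi+2\sqrt N\varphi_k(S)\|W_k\|.$$
Summing, for any $j\le t$ and without any connectivity assumption,
$$\tau_t-\tau_j\le4N\Big(1+\sum_{k=j}^{t-1}\varphi_k(S)\Big)\max_{j\le k\le t}\|W_k\|.\tag{10}$$
Thus (C1) and (C2) force infinite flow.

Now take $j=t_n$ and $t=t_{n+1}-1$. By minimality of $t_{n+1}$, the flow sum in (10) is less than $1$ for some cut. Also $\alpha_t=\|W_{t+1}-A_tW_t\|\le2M_n$. Therefore $s_n\le(8N+2)M_n\le9NM_n$, which tends to zero under (C2). ∎

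**Lemma 4.** Assume (C1), and let $y_{k+1}=y_k-\alpha_kh_k-\zeta_k$ in $\mathcal H$. Suppose that $\sum\zeta_k$ converges and
$$\sum_k\alpha_k\big(\|h_k\|^2+\|G(y_k)\|^2\big)<\infty.$$
Suppose also that, in some equivalent Hilbert norm, the distance from $y_k$ to each point of $Fix(F)$ converges. Then $G(y_k)\to0$, and $y_k$ converges weakly to a point of $Fix(F)$.

**Proof.** Let $k'$ be the first index with $\tau_{k'}-\tau_k\ge1$. Some $j\in[k,k')$ satisfies $\|G(y_j)\|^2\le\sum_{l\ge k}\alpha_l\|G(y_l)\|^2$. Since $\tau_j-\tau_k<1$,
$$\|y_j-y_k\|\le\Big(\sum_{l\ge k}\alpha_l\|h_l\|^2\Big)^{1/2}+\Big\|\sum_{l=k}^{j-1}\zeta_l\Big\|.$$
Both bounds vanish as $k\to\infty$. As $G$ is Lipschitz, $G(y_k)\to0$. Apply (F1), and then (F2) in the equivalent norm. ∎

**Lemma 5.** Assume (C1) and (C2). Let $v\in\mathbb R^N$ have zero mean, and let $y_{k+1}=A_ky_k+\alpha_k(v-h_k)$ in $\mathbb R^N$. If $\sum\alpha_k(\|h_k\|^2+\|\Pi A_ky_k\|^2)<\infty$, then $\sum\alpha_k\|A_kW_kv\|^2<\infty$.

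**Proof.** The sequence $w_k=y_k-W_kv$ satisfies $w_{k+1}=A_kw_k-\alpha_kh_k$. Lemmas 2 and 3 give $\sum\alpha_k\|\Pi w_k\|^2<\infty$. Finally, $A_kW_kv=\Pi A_ky_k-A_k\Pi w_k$. ∎

*Proof of Theorem 1:* The implication (i)⇒(ii) follows from (F3).

**(iii)⇒(i).** Fix $x^*\in Fix(F)$ and put
$$g=\mathbf G(\mathbf 1x^*),\qquad d_k=\mathbf G(\hat x_k)-g,\qquad z_k=x_k-\mathbf 1x^*+W_kg.$$
Since $\bar g=0$, equations (3) and (4) give
$$z_{k+1}=A_kz_k-\alpha_kd_k,\qquad A_kz_k=\hat x_k-\mathbf 1x^*+A_kW_kg.\tag{11}$$
By (2), every $w\in\mathcal H^N$ satisfies
$$-2\langle d_k,\hat x_k-\mathbf 1x^*+w\rangle\le-\|d_k\|^2+2\|d_k\|\|w\|\le-\tfrac34\|d_k\|^2+4\|w\|^2.\tag{12}$$
Lemma 3 gives $\alpha_k\to0$. Once $\alpha_k\le1/2$, (11) and (12) yield
$$\|z_{k+1}\|^2\le\|z_k\|^2-\tfrac14\alpha_k\|d_k\|^2+4\alpha_k\|A_kW_kg\|^2.\tag{13}$$
By (C3), $\|z_k\|$ converges and $\sum\alpha_k\|d_k\|^2<\infty$. Lemmas 2 and 3 then give $\Pi z_k\to0$ and $\sum\alpha_k\|\Pi z_k\|^2<\infty$.

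It follows that $\Pi x_k=\Pi z_k-W_kg\to0$. Also, $\|\bar x_k-x^*\|^2=\|z_k\|^2-\|\Pi z_k\|^2$ converges, and $x^*\in Fix(F)$ was arbitrary.

Next, $\bar x_{k+1}=\bar x_k-\alpha_k\bar d_k$, and
$$\|G(\bar x_k)\|\le\|d_k\|+2\|\Pi\hat x_k\|\le\|d_k\|+2\|\Pi z_k\|+2\|A_kW_kg\|.$$
Hence $\sum\alpha_k\|G(\bar x_k)\|^2<\infty$, and Lemma 4 applies to $\bar x_k$. Together with $\Pi x_k\to0$, this proves (i) and the two norm limits.

**(ii)⇒(C1), (C2).** Let $B$ be the closed unit disc and $e_1,e_2$ the standard basis of $\mathbb R^2$.

For $G_i=P_B$, the only fixed point is $0$, and $\|\bar x_{k+1}-\bar x_k\|\le\alpha_k$. Convergence from every initial point forces (C1).

For $F_i=Id+v_ie_2$ with $\bar v=0$ and $x_0=0$, the second coordinates form the zero-mean vector $W_kv$. A common limit forces $W_kv\to0$. Since $W_k=W_k\Pi$, (C2) follows.

It remains to prove (a), which completes (ii)⇒(iii), and (b). Assume (C1) and (C2), and suppose that (C3) fails. Then some zero-mean $v\in\mathbb R^N$ satisfies
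$$\sum_k\alpha_k\|A_kW_kv\|^2=\infty.\tag{14}$$
Write $x_{i,k}=(u_{i,k},y_{i,k})$.

**Proof of (a).** Take $G_i=P_B-e_1-v_ie_2$ and $x_{i,0}=e_1$. Here $Fix(F)=[1,\infty)\times\{0\}$. Write $P_B(\hat x_{i,k})=(c_{i,k},h_{i,k})$. Since $h_{i,k}^2\le1-c_{i,k}^2\le2(1-c_{i,k})$,
$$\bar u_{k+1}-\bar u_k\ge\tfrac12\alpha_k\|h_k\|^2,\qquad y_{k+1}=A_ky_k+\alpha_k(v-h_k).\tag{15}$$
Suppose that the iterates are bounded. Then $\sum\alpha_k\|h_k\|^2<\infty$. Since $\hat y_{i,k}=h_{i,k}\max\{1,\|\hat x_{i,k}\|\}$, also $\sum\alpha_k\|A_ky_k\|^2<\infty$. Lemma 5 now contradicts (14).

**Proof of (b).** Let $\Sigma=[-1,1]\times\{0\}$ and $\psi=P_{[-1,1]}$. The map
$$Z(u,y)=\big(\psi(u-\psi(u)),\psi(y)\big)$$
is the bounded, $1$-Lipschitz gradient of a convex function, and it vanishes exactly on $\Sigma$. For $\sigma=\pm1$ and $\epsilon\ge0$, define
$$C_\sigma^\epsilon=\{(a,b):(a+\sigma)^2+b^2\le1,\ \sigma a\le-\epsilon|b|\},\qquad U_\sigma^\epsilon(x)=P_{C_\sigma^\epsilon}(x+2\sigma e_1).$$
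These maps have the following properties:

- $\|U_\sigma^\epsilon(x)\|\le2$, and $U_\sigma^0(x)=P_B(x+3\sigma e_1)-\sigma e_1$.
- $U_\sigma^\epsilon\to U_\sigma^0$ pointwise as $\epsilon\downarrow0$, because the sets increase to a dense subset of the disc $C_\sigma^0$.
- $U_\sigma^\epsilon(u,y)=0$ if $2+\sigma u\ge0$ and $|y|\le\epsilon(2+\sigma u)$. Indeed, $(u+2\sigma,y)$ then has nonpositive inner product with every point of $C_\sigma^\epsilon$.

In particular, $U_\sigma^\epsilon$ vanishes on $\Sigma$, and on a neighborhood of $\Sigma$ when $\epsilon>0$.

Consider the instances with $x_0=0$ and
$$G_i=Z+\sum_{n\ge1}\lambda_nU_{\sigma_n}^{\epsilon_n}-v_ie_2,\qquad0\le\lambda_n\le2^{-n}.\tag{16}$$
These are planar gradient instances. Each summand of $G$ is the gradient of a convex function minimized on $\Sigma$, and the first is minimized only there. Hence $Fix(F)=\Sigma$. Suppose, for a contradiction, that D-KM converges on all these instances.

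*Claim.* If the sum ends at index $n$, with $\lambda_n>0$, $\epsilon_n=0$ and $\epsilon_j>0$ for $j<n$, then the limit is $(\sigma_n,0)$.

By symmetry take $\sigma_n=1$, and suppose that the limit is $(u,0)$ with $u<1$. For large $k$, the terms with $j<n$ vanish at every $\hat x_{i,k}$, the first component of $Z(\hat x_{i,k})$ is nonpositive, and $\|\hat x_{i,k}+3e_1\|\le5$. The computation in (15) gives
$$\bar u_{k+1}-\bar u_k\ge\frac{\lambda_n}{50}\alpha_k\|\hat y_k\|^2,$$
so $\sum\alpha_k\|\hat y_k\|^2<\infty$. For large $k$, the second component of $G(\hat x_{i,k})$ has modulus at most $2|\hat y_{i,k}|$. Lemma 5 contradicts (14), which proves the claim.

Now put $\sigma_n=(-1)^n$. The maps (16) are uniformly Lipschitz, so each iterate depends continuously on them under pointwise convergence. Suppose that $n-1$ terms with positive parameters have been chosen, together with times $k_1<\dots<k_{n-1}$ at which $\sigma_j\bar u_{k_j}>1/2$. Choose the next term in three steps:

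1. Add $\lambda_nU_{\sigma_n}^0$, with $\lambda_n\in(0,2^{-n}]$ small enough to preserve these inequalities.
2. By the claim, choose $k_n>k_{n-1}$ with $\sigma_n\bar u_{k_n}>1/2$.
3. Replace $\epsilon_n=0$ by a positive value small enough to preserve all $n$ inequalities.

The limiting instance has $(-1)^n\bar u_{k_n}\ge1/2$ for every $n$. This contradicts convergence. ∎

### 7.2 Proof of Theorem 2

Assume (5). Then (C1) holds. By (9) and Young's convolution inequality, $(M_n)\in\ell^3$, which gives (C2). Hölder's inequality gives
$$\sum_k\alpha_k\|A_kW_k\|^2\le\sum_ns_nM_n^2<\infty.$$

Conversely, assume (C1)–(C3). Lemma 3 gives infinite flow, and $\sum s_n=\infty$ by (C1).

The first case of the theorem reduces to the second. Indeed,
$$\alpha_kA_{k+1}\Pi=A_{k+1}W_{k+1}-A_{k+1}A_kW_k,$$
and $A_{k+1}\Pi$ has an entry equal to $-1/N$. By monotonicity,
$$\alpha_{k+1}^3\le\alpha_{k+1}\alpha_k^2\le2N^2\big(\alpha_k\|A_kW_k\|^2+\alpha_{k+1}\|A_{k+1}W_{k+1}\|^2\big),$$
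which is summable.

So suppose that $\sum\alpha_k^3<\infty$, and put $\omega_k=\|W_k\|$. From $\omega_{k+1}\le\|A_kW_k\|+\alpha_k\le\omega_k+\alpha_k$, one gets
$$\sum_k\alpha_k\omega_{k+1}^2<\infty,\qquad\omega_{k+1}^3-\omega_k^3\le3\alpha_k\omega_{k+1}^2.$$
The nonnegative sequence $(\omega_k^3)$ therefore has summable increases, and hence finite total variation.

If $\omega_k\ge M_n/2$ for all $t_n\le k\le t_{n+1}$, then (9) gives
$$s_n^3\le(9N)^2s_nM_n^2\le(18N)^2\sum_{k\in\mathcal T_n}\alpha_k\omega_{k+1}^2.$$
Otherwise $\omega_k^3$ varies by at least $M_n^3/2$ on this range, and
$$s_n^3\le(9N)^3M_n^3\le2(9N)^3\sum_{k\in\mathcal T_n}|\omega_{k+1}^3-\omega_k^3|.$$
Summing over $n$ proves (5).

The statement on bounded epochs follows from
$$\sum_{k\in\mathcal T_n}\alpha_k^3\le s_n^3\le|\mathcal T_n|^2\sum_{k\in\mathcal T_n}\alpha_k^3.$$
Finally, infinite flow is necessary for (C1)–(C3) by Lemma 3. When it holds, the choice $\alpha_k=1/((n+1)|\mathcal T_n|)$ for $k\in\mathcal T_n$ satisfies (5). ∎

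### 7.3 Proof of Theorem 3

The key lemma compares the mean velocities of a path over windows of doubling length. Passing from long averages to the last iterate is in the spirit of [19], but no objective function is available here.

**Lemma 6.** Let $T\ge1$, and let $X:[0,T]\to\mathcal H$ be continuous and piecewise affine, with range of diameter at most $R$. Suppose that, for all $t,t'$ other than breakpoints,
$$2\langle X(t)-X(t'),\dot X(t)-\dot X(t')\rangle\le\delta^2-\tfrac12\|\dot X(t)-\dot X(t')\|^2.\tag{17}$$
Then
$$\|X(T)-X(T-1)\|^2\le\frac{3R^2}T+\frac{\delta^2}2\log_2T.$$

**Proof.** For $1\le\ell\le t\le T$, put $V_\ell(t)=(X(t)-X(t-\ell))/\ell$.

Let $t\ge2\ell$, $a=V_\ell(t)$ and $b=V_\ell(t-\ell)$. Integrate the derivative of $u\mapsto\|X(u)-X(u-\ell)\|^2$ over $[t-\ell,t]$. By (17) and Jensen's inequality,
$$\ell(\|a\|^2-\|b\|^2)\le\delta^2-\tfrac12\|a-b\|^2.$$
Since $V_{2\ell}(t)=(a+b)/2$, the parallelogram law turns this into
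$$(\ell+1)\|V_\ell(t)\|^2\le(\ell-1)\|V_\ell(t-\ell)\|^2+2\|V_{2\ell}(t)\|^2+\delta^2.\tag{18}$$

It is now shown by induction on $\lfloor t/\ell\rfloor$ that
$$\|V_\ell(t)\|^2\le\frac{3R^2}{t+\ell^2}+\frac{\delta^2}2\log_2\frac t\ell.\tag{19}$$
If $t<2\ell$, this follows from $\|V_\ell(t)\|\le R/\ell$ and $t+\ell^2\le3\ell^2$.

If $t\ge2\ell$, apply the induction hypothesis to both norms on the right of (18). The terms in $\delta^2$ total at most $\frac12(\ell+1)\delta^2\log_2(t/\ell)$, since $\log_2(t/(2\ell))=\log_2(t/\ell)-1$. For the terms in $R^2$, put $w=t+\ell^2$. It suffices to check that
$$\frac{\ell-1}{w-\ell}+\frac2{w+3\ell^2}\le\frac{\ell+1}w.$$
This is equivalent to $(\ell-1)(w+3\ell^2)\le6\ell(w-\ell)$, which holds because $w\ge\ell^2+2\ell$.

Taking $\ell=1$ and $t=T$ in (19) proves the lemma. ∎

*Proof of Theorem 3(ii):* Let every $F_i$ be the same rotation of $\mathbb R^2$, chosen so that $\|F(x)-x\|=q\|x\|$ with $q^2=1/(2+2\tau_k)$. Start all agents at $e_1$. They remain equal, and
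$$\|x_{i,k}\|^2=\prod_{j<k}\big(1-q^2\alpha_j(1-\alpha_j)\big)\ge1-q^2\tau_k\ge\tfrac12.$$
This proves the first bound in (6).

For the second, take $\mathcal H=\mathbb R$, $F_1\equiv1$, $F_2\equiv-1$, all other $F_i\equiv0$, and $x_0=0$. The residual of agent $i$ is $|x_{i,k}|$, and $\alpha_k=x_{1,k+1}-(1-\alpha_k)\hat x_{1,k}\le E_{k+1}+E_k$.

The three consequences follow from (6):

- If $E_k=o(k^{-1/3})$, the second bound gives $\tau_k=o(k^{2/3})$, which contradicts the first.
- If $\sum\alpha_k^3<\infty$, Hardy's inequality gives $\sum_{k\ge1}(\tau_k/k)^3<\infty$, so $\sum k^{-3}E_k^{-6}<\infty$. This excludes $E_k=O(k^{-1/3}\ln^{1/6}k)$.
- If $\sum\alpha_k^2<\infty$, then $\tau_k=o(k^{1/2})$, so $k^{1/4}E_k\to\infty$.

*Proof of Theorem 3(i):* Only the upper bound remains. All constants below depend only on the weights and stepsizes. Use the notation of (11), and put $\gamma_k=(k\ln k)^{-1/3}$.

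*Step 1: uniform bounds.* Conditions (C1)–(C3) hold by Theorem 2. On $\mathcal I$, nonexpansiveness gives $\|x_{k+1}-\mathbf 1x^*\|\le\|x_k-\mathbf 1x^*\|+\alpha_k$. Use this until the stepsizes stay below $1/2$, and use (13) afterwards. It follows that $\|x_k-\mathbf 1x^*\|$ and $\|d_k\|$ are $O(1)$.

If the epochs have length at most $L$, Lemma 1 gives $\|A_{k-1}\cdots A_j\Pi\|\le\rho^{(k-j)/L-2}$. Unrolling (3) yields
$$\|\Pi x_k\|=O\Big(\rho^{k/L}+\sum_{j<k}\rho^{(k-j)/L}\alpha_j\Big)=O(\gamma_k).$$

*Step 2: interpolation.* Let $K$ be large, and let $\kappa$ be the first index with $\tau_\kappa\ge\tau_K/2$. Put
$$T=8(\tau_K-\tau_\kappa)=\Theta(\tau_K),\qquad\delta=\max_{\kappa\le k\le K}\big(\|\Pi x_k\|+\alpha_k\|d_k\|\big)=O(\gamma_\kappa).$$
Let $X$ be the piecewise affine path with $X(8(\tau_k-\tau_\kappa))=\bar x_k$ for $\kappa\le k\le K$. On piece $k$,
$$\dot X(t)=-\bar d_k/8,\qquad\|\hat x_k-\mathbf 1X(t)\|\le\delta.$$
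Take $t$ in piece $k$ and $t'$ in piece $j$, and put $\Delta=d_k-d_j$. By (2),
$$2\langle X(t)-X(t'),\bar\Delta\rangle\ge\|\Delta\|^2-4\delta\|\Delta\|\ge\tfrac12\|\bar\Delta\|^2-8\delta^2.$$
Multiplying by $-1/8$ gives (17), even with $4$ in place of $1/2$.

Moreover, $\tau_K\le2\tau_\kappa=O(\kappa\gamma_\kappa)$ and $\ln T=O(\ln\kappa)$. Hence $\tau_K\delta^2\ln T=O(\kappa\gamma_\kappa^3\ln\kappa)=O(1)$. Lemma 6 now gives
$$\|X(T)-X(T-1)\|+\delta=O(\tau_K^{-1/2}).\tag{20}$$

*Step 3: the residual.* Let $r=\|G(\bar x_K)\|$ and $\mu=\max_{T-1\le t\le T}\|X(t)-X(T)\|$. Since $\mathbf G$ is $2$-Lipschitz,
$$\|8\dot X(t)+G(\bar x_K)\|\le2\delta+2\mu$$
for almost every $t\in[T-1,T]$. Integration gives
$$8\mu\le r+2\delta+2\mu,\qquad r\le8\|X(T)-X(T-1)\|+2\delta+2\mu.$$
Eliminating $\mu$ yields $r\le12\|X(T)-X(T-1)\|+4\delta$. Finally, $\|G(x_{i,K})\|\le r+2\sqrt N\delta$, and (20) completes the proof. ∎

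### 7.4 Proof of Theorem 4

Let $\mathcal F_k=\sigma(b_0,\dots,b_{k-1})$, and let $D$ multiply block $l$ by $p_l$. Iteration (7) reads
$$x_{k+1}=\hat x_k-\alpha_kD\mathbf G(\hat x_k)-\alpha_k\xi_k,\qquad\xi_{il,k}=(b_{il,k}-p_l)G_{il}(\hat x_{i,k}).$$
Each $x_k$ is a bounded random variable, $\mathbb E(\xi_k|\mathcal F_k)=0$, and $\|\xi_k\|\le c\|\mathbf G(\hat x_k)\|$ for a constant $c$. Define $\eta_0=0$ and $\eta_{k+1}=A_k\eta_k-\alpha_k\xi_k$.

**Lemma 7.** Suppose that $\sum\alpha_k^2\mathbb E\|\xi_k\|^2<\infty$. Then $\mathbb E\eta_k=0$, $\sup_k\mathbb E\|\eta_k\|^2<\infty$, and $\sum\alpha_k\bar\xi_k$ converges a.s. If (C1) and (C2) also hold, then a.s. $\Pi\eta_k\to0$ and $\sum\alpha_k\|\Pi\eta_k\|^2<\infty$.

**Proof.** The first assertions follow from orthogonality of martingale differences and convergence of $L^2$-bounded martingales in Hilbert space.

For the rest, Lemma 3 gives infinite flow and bounded $(s_n)$. Put $q_k=\mathbb E\|\Pi\eta_k\|^2$ and $\nu_n=\sum_{k\in\mathcal T_n}\alpha_k^2\mathbb E\|\xi_k\|^2$. Orthogonality and Lemma 1 give
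$$q_{t_{n+1}}\le\rho^2q_{t_n}+\nu_n,\qquad\max_{k\in\mathcal T_n}q_k\le q_{t_n}+\nu_n.$$
These maxima are therefore summable, so $q_k\to0$ and $\sum\alpha_kq_k<\infty$. Also,
$$\mathbb E(\|\Pi\eta_{k+1}\|^2|\mathcal F_k)\le\|\Pi\eta_k\|^2+\alpha_k^2\mathbb E(\|\xi_k\|^2|\mathcal F_k).$$
By (F4), $\|\Pi\eta_k\|^2$ converges a.s., and its limit is zero by Fatou's lemma. ∎

*Proof of Theorem 4:*

**Sufficiency.** Conditions (C1)–(C3) hold by Theorem 2. As in [1,20], use the norm $\|y\|_D^2=\langle y,D^{-1}y\rangle$, in which $A_k$ is still nonexpansive.

Fix $x^*\in Fix(F)$, define $g$ and $d_k$ as before, and put $z_k=x_k-\mathbf 1x^*+W_kDg$. Then
$$z_{k+1}=A_kz_k-\alpha_kDd_k-\alpha_k\xi_k.$$
By (12), for a constant $c'$,
$$\mathbb E(\|z_{k+1}\|_D^2|\mathcal F_k)\le\|z_k\|_D^2-\alpha_k\big(\tfrac34-c'\alpha_k\big)\|d_k\|^2+4\alpha_k\|A_kW_kDg\|^2+c'\alpha_k^2\|g\|^2.$$
The last two terms are summable, and $\alpha_k\to0$. By (F4), $\|z_k\|_D$ converges a.s. Taking expectations gives $\sum\alpha_k\mathbb E\|d_k\|^2<\infty$. Since $\|\xi_k\|\le c(\|d_k\|+\|g\|)$, Lemma 7 applies.

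Apply Lemma 2 pathwise to $z_k-\eta_k$, and combine it with Lemma 7. This gives $\Pi z_k\to0$ and $\sum\alpha_k\|\Pi z_k\|^2<\infty$ a.s. As in Section 7.1, it follows that a.s.
$$\Pi x_k\to0,\qquad\sum_k\alpha_k\|G(\bar x_k)\|^2<\infty,\qquad\|\bar x_k-x^*\|_D\text{ converges}.$$
Following [20], intersect these events over a countable dense subset of $Fix(F)$. By the triangle inequality, the last property then holds for all $x^*\in Fix(F)$ on one event of probability one. Lemma 4, with $h_k=D\bar d_k$ and $\zeta_k=\alpha_k\bar\xi_k$, proves convergence.

**Necessity.** Suppose that the activations are uncoordinated and that (7) converges a.s. on every instance in $\mathcal H$.

*Condition (C1).* Take every $G_i$ to be the projection onto the unit ball. The only fixed point is $0$, and $\|\bar x_{k+1}-\bar x_k\|$ is at most a fixed multiple of $\alpha_k$. Convergence from every initial point forces (C1).

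*Square summability.* Choose $i,j,l$ with $\mathbb P(b_{il,0}\ne b_{jl,0})>0$, and a unit vector $e\in\mathcal H_l$. For zero-mean $v\in\mathbb R^N$, consider $F_a=Id+v_ae$, $a\in[N]$, with $x_0=0$. If $v_i=1$, $v_j=-1$ and the other entries vanish, then
$$\langle\bar x_k,e\rangle=\frac1N\sum_{t<k}\alpha_t(b_{il,t}-b_{jl,t}).$$
The summands are independent, centered and uniformly bounded. By Kolmogorov's three-series theorem, convergence forces $\sum\alpha_k^2<\infty$. Lemma 7 therefore applies whenever $\mathbf G$ is bounded.

*Condition (C2).* For general zero-mean $v$, the same translations give $\Pi x_k=p_l(W_kv)e+\Pi\eta_k$. The iterates lie on a line, so $\Pi x_k\to0$ in norm a.s. The variances are bounded, so Chebyshev's inequality shows that the means are bounded too. Hence $(\Pi x_k)$ is bounded in $L^2$, and so uniformly integrable. Thus $p_l(W_kv)e=\mathbb E\,\Pi x_k\to0$, which gives (C2).

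*Condition (C3).* Choose unit vectors $e_1\in\mathcal H_1$ and $e_2\in\mathcal H_2$, and let $B$ be the closed unit disc in their span. For any zero-mean $v$, use the operators, initial points and notation of Theorem 1(a). The iterates stay in this plane, and (15) becomes
$$\bar u_{k+1}-\bar u_k\ge\tfrac12p_1\alpha_k\|h_k\|^2-\alpha_k\langle\bar\xi_k,e_1\rangle,\qquad y'_{k+1}=A_ky'_k+\alpha_k(v-h_k),$$
where $y'_{i,k}=(y_{i,k}-\langle\eta_{i,k},e_2\rangle)/p_2$.

Convergence and Lemma 7 give $\sum\alpha_k\|h_k\|^2<\infty$ a.s. As in (a), this gives $\sum\alpha_k\|A_ky_k\|^2<\infty$. By Lemma 7 again, $\sum\alpha_k\|\Pi A_ky'_k\|^2<\infty$ a.s. Lemma 5, applied on one such sample path, yields $\sum\alpha_k\|A_kW_kv\|^2<\infty$. Since $v$ was arbitrary, (C3) holds.

Finally, $\sum\alpha_k^3\le\sum\alpha_k^2<\infty$, so Theorem 2 gives (5). ∎

## References

[1] Li, X., & Xie, L. (2020). Distributed algorithms for computing a fixed point of multi-agent nonexpansive operators. *Automatica*, 122. arXiv:1911.03132.

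[2] Bauschke, H. H., & Combettes, P. L. (2017). *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed. Springer.

[3] Liang, J., Fadili, J., & Peyré, G. (2016). Convergence rates with inexact non-expansive operators. *Mathematical Programming*, 159, 403–434.

[4] Bravo, M., Cominetti, R., & Pavez-Signé, M. (2019). Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Mathematical Programming*, 175, 241–262.

[5] Fullmer, D., & Morse, A. S. (2018). A distributed algorithm for computing a common fixed point of a finite family of paracontractions. *IEEE Transactions on Automatic Control*, 63, 2833–2843.

[6] Li, X., & Feng, G. (2021). Distributed algorithms for computing a common fixed point of a group of nonexpansive operators. *IEEE Transactions on Automatic Control*, 66, 2130–2145.

[7] Li, X., Meng, M., & Xie, L. (2020). DOT and DOP: Linearly convergent algorithms for finding fixed points of multi-agent operators. arXiv:2008.06636.

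[8] Andrade, F., Figueiredo, M. A. T., & Xavier, J. (2023). Distributed Banach–Picard iteration for locally contractive maps. *IEEE Transactions on Automatic Control*, 68.

[9] Nguyen-Trung, N., Necoara, I., & Tran-Dinh, Q. (2026). Distributed fast fixed-point algorithms for composite monotone inclusions over networks. arXiv:2609.14953.

[10] Li, F., Xu, L., Yi, X., Wen, G., Shi, Y., & Yang, T. (2026). Distributed seeking for fixed points of biased stochastic operators: A communication-efficient approach. arXiv:2605.07633.

[11] Yuan, K., Ling, Q., & Yin, W. (2016). On the convergence of decentralized gradient descent. *SIAM Journal on Optimization*, 26. arXiv:1310.7063.

[12] Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., & Stich, S. U. (2020). A unified theory of decentralized SGD with changing topology and local updates. In *Proceedings of ICML*.

[13] Wang, P., Lin, P., Ren, W., & Song, Y. (2018). Distributed subgradient-based multiagent optimization with more general step sizes. *IEEE Transactions on Automatic Control*, 63.

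[14] Robbins, H., & Siegmund, D. (1971). A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257.

[15] Touri, B., & Nedić, A. (2011). On ergodicity, infinite flow and consensus in random models. *IEEE Transactions on Automatic Control*, 56. arXiv:1001.1890.

[16] Mishchenko, K., Khaled, A., & Richtárik, P. (2020). Random reshuffling: Simple analysis with vast improvements. In *Proceedings of NeurIPS*.

[17] Chow, Y. T., Wu, T., & Yin, W. (2016). Cyclic coordinate update algorithms for fixed-point problems: Analysis and applications. arXiv:1611.02456.

[18] Nedić, A., Olshevsky, A., Ozdaglar, A., & Tsitsiklis, J. N. (2009). On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54.

[19] Shamir, O., & Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proceedings of ICML*.

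[20] Combettes, P. L., & Pesquet, J.-C. (2015). Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25. arXiv:1404.7536.
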